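# On Age of Information for Status Updating Systems With Ber/G/1/c Queues: Explicit Distributions, Stochastic Order and Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete time status updating system with Bernoulli arrivals, a non-preemptive server with i.i.d. service times of finite mean, and room for $c$ packets. Zhang and Xu studied the stationary age of information (AoI) for $c=1$. We give its distribution explicitly for every finite size and every load $\rho$, under first-come-first-served (FCFS) service with blocking and under last-come-first-served (LCFS) service with push-out. The LCFS age is stochastically increasing in $c\ge2$, and we determine all stochastic inequalities between these systems that hold for all parameters. The same classification holds for Poisson arrivals. It settles a conjecture of Kesidis, Konstantopoulos and Zazanis, partly in the affirmative and partly in the negative. For the discrete time FCFS system with finite service variance, every size minimizing the mean AoI is at most $1+\lceil\rho^{-2}\rceil$. The largest optimal size over all inputs of load $\rho$ is asymptotic to $1/(2\sqrt e\,\rho^2)$ as $\rho\to0$.

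## I. Introduction

A monitor that acts on remote measurements needs those measurements to be recent. The age of information (AoI) is the time since the newest delivered packet was generated [2]. A buffer affects it in two opposite ways: it saves packets that would be lost, and it makes fresh packets wait behind old ones.

Systems of sizes one and two with exponential service were analyzed in [3], and the effect of buffer size was studied in [12]. Work [4] gave a general formula for the AoI distribution and applied it to non-preemptive LCFS queues with one or infinitely many waiting places. In discrete time, Zhang and Xu [1] derived a joint distribution of the AoI and the packet age for the Ber/G/1/1 queue. Size two with geometric service was treated in [7].

For Poisson arrivals and general service, Kesidis, Konstantopoulos and Zazanis [5] found the AoI transforms of the blocking system $\mathcal B_2$ and the push-out system $\mathcal P_2$. They conjectured that the ages in $\mathcal P_n$ and $\mathcal B_n$ with $n\ge3$ are stochastically larger than those with $n\in\{1,2\}$, and supported this with partial arguments. In [6] they evaluated the mean for $\mathcal P_3$ by computer algebra. They also observed that the mean for $\mathcal P_n$ grows with $n\ge2$ under deterministic and exponential service.

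The closest recent work is by Cao [8]. It characterizes the AoI of the slotted FCFS G/G/1/C queue by backward recursions, after a balance system has been solved for the given capacity. It also proves that an optimal capacity exists and gives a terminating search for it. Its arrivals are more general than ours, and our FCFS formula is a solved form of its Bernoulli case.

This paper adds three results.

1. We express the AoI distributions of all finite sizes, for both LCFS and FCFS, through one sequence that does not depend on the size (Theorem 1). Corollary 1 extends the main theorem of [1] to every size and corrects it for non-geometric service.
2. We find all universal stochastic inequalities among these systems, in discrete and continuous time (Theorem 2). This decides every comparison in the conjecture of [5].
3. For discrete time FCFS systems with finite service variance, we bound the mean-optimal size by the load alone, with the sharp constant in light traffic (Theorem 3).

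Two tools are borrowed. The first reads the AoI as the time until a newly generated packet is delivered. It appears in [9], and in [8, eq. (20)], where it is used for lower bounds. The second is the classical proportionality between the stationary laws of finite queues of different sizes; see [11]. We prove both in the form needed. The comparison of LCFS with FCFS at *equal* size is known [10]. The new comparisons are between different sizes.

Section II describes the model, and Section III gives the main results. Section IV contains a numerical example and Section V concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

The system holds at most $c$ packets, including the one in service. At each integer time $t$, the following happen in order.

1. A service that is due ends and its packet is delivered. If packets are waiting, one of them enters the server.
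2. The state and the AoI are recorded.
3. With probability $p\in(0,1)$, independently of everything else, a packet with time stamp $t$ is generated. If the system is empty, it enters the server at once.

A packet that enters the server at time $t$ is delivered at time $t+B$. Service times are i.i.d., with $\Pr\{B=j\}=q_j$ for $j\ge1$. We assume $b=\mathbb EB<\infty$ and exclude the trivial case $q_1=1$. Write
$$\bar p=1-p,\qquad \rho=pb,\qquad Q(z)=\mathbb Ez^B,\qquad g=Q(\bar p).$$
No condition is placed on $\rho$. We study two systems.

- $\mathsf F_c$, $c\ge1$: service is FCFS, and a packet that finds the system full is discarded.
- $\mathsf L_c$, $c\ge2$: the newest waiting packet is served next, and a packet that finds the system full pushes out the oldest waiting packet. No other packet is discarded.

Thus $\mathsf F_1$ is the Ber/G/1/1 queue and $\mathsf L_2$ is the Ber/G/1/2* queue.

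**Definition 1.** The AoI at time $t$ is $t$ minus the largest stamp delivered by time $t$. Its stationary versions are denoted by $\Delta^{\mathsf F}_c$ and $\Delta^{\mathsf L}_c$. We write $U\le_{st}V$ if $\Pr\{U>t\}\le\Pr\{V>t\}$ for all $t$.

## III. Discrete AoI Distribution: Ber/G/1/c Queues

### A. Stationary distribution of the AoI

Let $N$ be the recorded number of packets and $R$ the remaining time of the current service, with $R=0$ if $N=0$. The Markov chain $(N,R)$ is the same for $\mathsf F_c$ and $\mathsf L_c$.

With $\varphi=\bar p+pz$, define $x_0=1,x_1,x_2,\dots$ by the power series
$$\sum_{j\ge0}x_jz^j=\frac{\bar p\,(1-z)\,Q(\varphi)}{\varphi\,\big(Q(\varphi)-z\big)}.\tag{1}$$
Let $A\sim\mathrm{Bin}(B,p)$ and $A'\sim\mathrm{Bin}(B-1,p)$. Their generating functions are $Q(\varphi)$ and $Q(\varphi)/\varphi$, and $g=\Pr\{A=0\}$. Hence (1) is equivalent to
$$g\,x_j=\sum_{i=1}^{j-1}x_i\Pr\{A>j-i\}+\Pr\{A'\ge j\}\qquad(j\ge1).\tag{2}$$
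In particular, every $x_j$ is positive and $x_1=1/g-1/\bar p$.

Let $\beta(k,l)=\binom kl p^l\bar p^{\,k-l}$. For $r\ge1$, put $x_0(r)=q_r$ and
$$x_j(r)=p\sum_{k\ge0}\Big[q_{r+k+1}\,\beta(k,j-1)+q_{r+k}\sum_{i=1}^jx_i\,\beta(k,j-i)\Big]\qquad(j\ge1).\tag{3}$$
None of these numbers depends on $c$. Finally, set
$$y_c(r)=p\sum_{s>r}x_{c-1}(s),\quad y_c=\sum_{r\ge1}y_c(r),\quad S_c=\sum_{j=0}^{c-1}x_j,\quad Z_c=\bar p+\rho S_c.\tag{4}$$

**Lemma 1.** We have $\sum_rx_j(r)=x_j$. The stationary law of $(N,R)$ is
$$\Pr\{N=0\}=\frac1{Z_c},\qquad \Pr\{N=j,R=r\}=\begin{cases}x_j(r)/Z_c&(1\le j<c),\\ y_c(r)/Z_c&(j=c).\end{cases}\tag{5}$$
For $1\le j\le c$,
$$T_c(j,r):=\Pr\{N\ge j,R=r\}=\frac{pS_c\Pr\{B\ge r\}-pq_r-\sum_{i=1}^{j-1}x_i(r)}{Z_c}.\tag{6}$$

Lemma 1 is proved in Appendix A.

Take $(N,R)$ with law (5). Take service times $B,B_2,B_3,\dots$ and a variable $\tau$ with $\Pr\{\tau=k\}=p\bar p^{\,k}$ for $k\ge0$. All of these are mutually independent. Put $D_0=0$, $D_j=R+B_2+\dots+B_j$ for $j\ge1$, and $W=D_N$.

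**Lemma 2.** The stationary AoI has the law of $Y+B$, where
$$Y^{\mathsf F}=\max\{W,\ \tau+R\,\mathbf 1\{N=c\}\},\tag{7}$$
$$Y^{\mathsf L}=\begin{cases}D_j&\text{if }D_{j-1}\le\tau<D_j\text{ for some }1\le j\le N,\\ \tau&\text{if }\tau\ge W.\end{cases}\tag{8}$$

*Proof.* Call a packet new if its stamp is at least $0$. The AoI at time $n$ is at most $n$ exactly when a new packet has been delivered by time $n$. By stationarity, the AoI therefore has the law of the first delivery time of a new packet. That time is $Y+B$, where $Y$ is the first time a new packet enters the server and $B$ is independent of $Y$.

Let $(N,R)$ be the state at time $0$. Without further arrivals, the old packets would leave at times $D_1,\dots,D_N$.

In $\mathsf F_c$, the first admitted new packet has stamp $\tau$ if $N<c$. If $N=c$, admission resumes at time $R$, so the stamp is $R+\tau$. The packet waits until all old packets have left, which gives (7).

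In $\mathsf L_c$, the first new packet has stamp $\tau$. It is served at once if $\tau\ge W$. Otherwise, it or a newer packet enters the server at the first departure after time $\tau$. This gives (8). ∎

Let $q^{*k}$ be the $k$-fold convolution of $q$ and $H_k$ its distribution function. Here $q^{*0}$ is the unit mass at $0$.

**Theorem 1.** For every finite size and every load,
$$\Pr\{\Delta\le n\}=\sum_{l=1}^nq_l\,\Phi(n-l).$$
For $\mathsf F_c$ and $n\ge0$,
$$\Phi(n)=\frac{1-\bar p^{\,n+1}}{Z_c}\Big[1+\sum_{j=1}^{c-1}\sum_{r=1}^nx_j(r)H_{j-1}(n-r)\Big]+\frac1{Z_c}\sum_{r=1}^ny_c(r)\big(1-\bar p^{\,n-r+1}\big)H_{c-1}(n-r).\tag{9}$$
For $\mathsf L_c$ and $n\ge0$,
$$1-\Phi(n)=\bar p^{\,n+1}+\sum_{j=1}^c\sum_{r\ge1}T_c(j,r)\,J_n(j,r),\tag{10}$$
where $J_n(1,r)=(1-\bar p^{\,n+1})\mathbf 1\{r>n\}$ and
$$J_n(j,r)=\sum_{d=r}^nq^{*(j-2)}_{d-r}\,\Pr\{B>n-d\}\,\big(\bar p^{\,d}-\bar p^{\,n+1}\big)\qquad(j\ge2).$$

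*Proof.* We compute $\Phi(n)=\Pr\{Y\le n\}$. Given $(N,R)$, the two terms of the maximum in (7) are independent. Together with (5), this gives (9).

By (8), the event $\{Y^{\mathsf L}>n\}$ is the disjoint union of $\{\tau>n\}$ and the events
$$\{N\ge j,\ D_{j-1}\le\tau\le n<D_j\},\qquad 1\le j\le c.$$
Given $N\ge j$ and $R=r$, the probability of $D_{j-1}\le\tau\le n<D_j$ is $J_n(j,r)$. For $j\ge2$ this follows by conditioning on $D_{j-1}=d$. This gives (10). ∎

Let $\pi_{(n,m)}$ be the stationary probability that the AoI is $n$ and the packet in service has age $m$. As in [1], $m=0$ means that the system is empty.

**Corollary 1.** Put $s_{j,r}=1$ for $j<c-1$ and $s_{c-1,r}=r$. In $\mathsf F_c$, for $n\ge1$ and $1\le m<n$,
$$\pi_{(n,0)}=\frac p{Z_c}\sum_{j=0}^{c-1}\sum_{r=1}^nx_j(r)H_j(n-r)\,\bar p^{\,n-s_{j,r}},$$
$$\pi_{(n,m)}=\frac{p^2}{Z_c}\sum_{j=0}^{c-1}\ \sum_{\substack{1\le r\le v\le n\\ s_{j,r}\le n-m}}x_j(r)\,q^{*j}_{v-r}\,\bar p^{\,n-m-s_{j,r}}\Pr\{B>\min(m,n-v)\}.$$

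*Proof.* The AoI at time $n$ equals $n$ exactly when a packet with stamp $0$ has been delivered and the next admitted packet has not.

With probability $p\,x_j(r)/Z_c$, a packet with stamp $0$ is admitted behind $j<c$ others and the next departure is at time $r$. It is then delivered at time $v$ with probability $q^{*j}_{v-r}$. Independently, the next admitted stamp $k$ has the law of $s_{j,r}+\tau$.

Given $v\le n$, we have $m=0$ exactly when $k\ge n$. The value $m\ge1$ occurs exactly when $k=n-m$ and the next service time satisfies $\max(k,v)+B>n$. Summing gives both formulas. ∎

**Remark 1.** For $c=1$, Corollary 1 becomes
$$\pi_{(n,0)}=\frac{p\sum_{r=1}^nq_r\bar p^{\,n-r}}{1+p(b-1)},\qquad \pi_{(n,m)}=p\Pr\{B>m\}\,\pi_{(n-m,0)}.$$
Theorem 2 of [1] is this formula with $q$ replaced by $\tilde q$, where $\tilde q_1=q_1$ and $\tilde q_j=(1-q_1)q_{j-1}$ for $j\ge2$. The reason is that the transitions in [1] apply the first-slot survival probability $\Pr\{B>1\}$ twice. We have $\tilde q=q$ exactly when $q$ is geometric, so the geometric results of [1] are unaffected.

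### B. Comparison of systems of different sizes

**Theorem 2.**

(a) For every $p$ and every service distribution with finite mean,
$$\Delta^{\mathsf L}_c\le_{st}\Delta^{\mathsf L}_d\le_{st}\Delta^{\mathsf F}_d\qquad(2\le c\le d).\tag{11}$$

(b) Let $q_j=\gamma(1-\gamma)^{j-1}$ with $p<\gamma<1$. Then no stochastic inequality holds between two different systems among $\mathsf F_1,\mathsf F_2,\dots,\mathsf L_2,\mathsf L_3,\dots$, except those implied by (11).

(c) In continuous time with Poisson arrivals, (a) holds for all i.i.d. positive service times of finite mean. Statement (b) holds for exponential service at every load below one.

The proof is given in Appendix B. In the notation of [5], the continuous time versions of $\mathsf F_n$ and $\mathsf L_n$ are $\mathcal B_n$ and $\mathcal P_n$. The system $\mathcal P_1$ is the bufferless system in which each arrival preempts the current service.

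**Corollary 2.** Assume Poisson arrivals and i.i.d. positive service times of finite mean, and let $n\ge3$. The stationary ages in $\mathcal P_n$ and $\mathcal B_n$ always stochastically dominate the age in $\mathcal P_2$. For both systems, this statement is false if $\mathcal P_2$ is replaced by $\mathcal B_1$, $\mathcal B_2$ or $\mathcal P_1$.

*Proof.* Theorem 2(c) covers $\mathcal P_2$, $\mathcal B_1$ and $\mathcal B_2$. At arrival rate $\lambda$, the mean age in $\mathcal P_1$ is $1/(\lambda\,\mathbb Ee^{-\lambda B})$ [6, Sec. 4]. For $B\equiv1$ this equals $e^\lambda/\lambda$. Since $Y\le W+\tau$, the mean ages in $\mathcal P_n$ and $\mathcal B_n$ are at most $n+1+1/\lambda$. This is smaller when $\lambda$ is large. ∎

The design rule behind the conjecture is therefore correct. For any nondecreasing cost of the stationary age, one of $\mathcal P_1$, $\mathcal B_1$ and $\mathcal P_2$ is best among all $\mathcal P_n$ and $\mathcal B_n$.

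### C. Mean AoI and the optimal FCFS size

By Theorem 2(b), the FCFS systems are not ordered in general. We ask how large the best one can be. Assume $\mathbb EB^2<\infty$, and write
$$\overline\Delta_c=\mathbb E\Delta^{\mathsf F}_c,\qquad \kappa=\frac{\mathbb E[B(B+1)]}{2b},\qquad \nu=\frac{\bar p}p.$$

**Theorem 3.** Consider the discrete time systems $\mathsf F_c$ with $\mathbb EB^2<\infty$.

(a) The mean AoI is $\overline\Delta_c=b+M_c/Z_c$, where
$$M_c=\rho(\kappa S_c-1)+b\Big[\sum_{j=1}^{c-1}(j-1)x_j+(c-1)y_c\Big]+\nu\Big[\frac{\bar p}g+g^{c-1}(y_c-\bar px_c)\Big].\tag{12}$$

(b) If $c\ge1+\rho^{-2}$, then $\overline\Delta_{c+1}>\overline\Delta_c$. Hence every minimizing size is at most $1+\lceil\rho^{-2}\rceil$. In particular, it is at most two when $\rho\ge1$.

(c) Let $C(\rho)$ be the largest size that minimizes $\overline\Delta_c$ for some such input $(p,q)$ of load $\rho$. Then
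$$C(\rho)\le\frac1{2\sqrt e\,\rho^2}+\frac4\rho+2\quad\Big(\rho\le\frac12\Big),\qquad\text{and}\qquad\lim_{\rho\to0}\rho^2C(\rho)=\frac1{2\sqrt e}.$$

Appendix C proves (a), (b) and the upper bound in (c). Appendix D proves the matching lower bound. The theorem locates the minimizer; it does not say that the gain from a large buffer is large.

### D. The AoI distribution: Ber/Geo/1/c queues

Finite queues with geometric service have been analyzed before; see [7], [8] and their references. In this case our formulas give the exact load at which the FCFS systems become ordered.

**Corollary 3.** Let $q_j=\gamma\bar\gamma^{\,j-1}$ with $\bar\gamma=1-\gamma\in(0,1)$, and let $\theta=p\bar\gamma/(\bar p\gamma)$. Then $x_j=\theta^j$ and
$$Z_{c+1}\Pr\{\Delta^{\mathsf F}_{c+1}=n\}=Z_c\Pr\{\Delta^{\mathsf F}_c=n\}+\rho\,\theta^c\binom n{c+1}\gamma^{c+2}\bar\gamma^{\,n-c-1}.\tag{13}$$
For each $c\ge1$, we have $\Delta^{\mathsf F}_c\le_{st}\Delta^{\mathsf F}_{c+1}$ if and only if $\rho\ge1$.

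*Proof.* Equations (1), (3) and (4) give $x_j=\theta^j$, $x_j(r)=\theta^jq_r$ and $y_c(r)=\bar p\,\theta^cq_r$. For an integer $v\ge0$,
$$\mathbb Ez^{\max(v,\tau)}=z^v-(1-\mathbb Ez^\tau)(\bar pz)^v.$$
Put $U=\theta Q(z)$ and $V=\theta Q(\bar pz)$. Then (7) gives
$$Z_c\,\mathbb Ez^{Y}=\sum_{j<c}U^j+\bar pU^c-(1-\mathbb Ez^\tau)\Big[\sum_{j<c}V^j+\bar pUV^{c-1}\Big].$$
Since $\bar pU=p\bar\gamma z/(1-\bar\gamma z)=V/(1-V)$, the bracket equals $1/(1-V)$ for every $c$. Raising $c$ by one therefore adds $U^c(p+\bar pU)=\rho\,\theta^cQ(z)^{c+1}/z$. Multiplying by $Q(z)$ proves (13).

Thus $\Delta^{\mathsf F}_{c+1}$ is a mixture of $\Delta^{\mathsf F}_c$ and $\Sigma-1$, where $\Sigma$ is a sum of $c+2$ independent service times. If $p\ge\gamma$, then $\tau\le_{st}B-1$. Also $W$ is a sum of at most $c$ service times. Hence $\Delta^{\mathsf F}_c\le_{st}B+W+\tau\le_{st}\Sigma-1$, and the order follows. If $p<\gamma$, it fails by Theorem 2(b). ∎

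## IV. Numerical Results

Take $B\equiv2$ and $p=1/2$, so that $\rho=1$. Then $x_j(1)=x_j(2)=1$ for $j\ge1$, $y_c=y_c(1)=1/2$ and $Z_c=2c-1/2$. The table lists the exact values of $\Pr\{\Delta>n\}$ and the rounded means.

| System | $n=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | Mean |
|---|---|---|---|---|---|---|---|
| $\mathsf F_1$ | 2/3 | 1/3 | 1/6 | 1/12 | 1/24 | 1/48 | 3.333 |
| $\mathsf F_2$ | 6/7 | 4/7 | 1/4 | 1/14 | 1/28 | 1/56 | 3.821 |
| $\mathsf F_3$ | 10/11 | 8/11 | 23/44 | 7/22 | 21/176 | 3/176 | 4.631 |
| $\mathsf L_2$ | 6/7 | 1/2 | 5/28 | 1/16 | 1/32 | 1/64 | 3.661 |
| $\mathsf L_3$ | 10/11 | 13/22 | 1/4 | 9/88 | 7/176 | 1/64 | 3.923 |

Every column satisfies (11). The three FCFS rows have opposite orders at $n=2$ and $n=7$. So the load threshold in Corollary 3 does not extend to all service distributions.

## V. Conclusion

We have expressed the stationary AoI distributions of the FCFS and LCFS Ber/G/1/c queues through one sequence that does not depend on $c$. This makes different sizes directly comparable. It yields all universal stochastic inequalities among these systems, for Bernoulli and for Poisson arrivals. For discrete time FCFS systems with finite service variance, it also yields a bound on the optimal size that is asymptotically sharp in light traffic. The proofs use memoryless arrivals, and we make no claim for general renewal arrivals.

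## References

[1] J. Zhang and Y. Xu, "On age of information for discrete time status updating system with Ber/G/1/1 queues," arXiv:2109.00246, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[4] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

[5] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050, 2021.

[6] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information for small buffer systems," arXiv:2106.08473, 2021.

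[7] J. Zhang, "Discrete packet management: Analysis of age of information of discrete time status updating systems," arXiv:2204.13333, 2022.

[8] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

[9] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals," arXiv:1910.09949, 2019.

[10] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 3, 2019.

[11] H. Takagi, *Queueing Analysis*, vols. 2 and 3. North-Holland, 1993.

[12] C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier, and A. Ephremides, "Controlling the age of information: Buffer size, deadline, and packet replacement," *Proc. IEEE MILCOM*, 2016.

## Appendix A: Proof of Lemma 1

Conditioning on the position of the $(l+1)$th success gives
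$$p\sum_{k\ge0}\Pr\{B>k\}\beta(k,l)=\Pr\{A>l\}.$$
The same holds with $B-1$ and $A'$. Summing (3) over $r$ and using (2) therefore gives $\sum_rx_j(r)=x_j$.

Separate the term $k=0$ in (3) and apply Pascal's rule to the others. This gives
$$x_j(r)=\bar p\,x_j(r+1)+p\,x_{j-1}(r+1)+p\,x_jq_r\qquad(j\ge1).\tag{14}$$
Summing over $r$ gives
$$\bar p\,x_j(1)+p\,x_{j-1}(1)=p\,x_{j-1}.\tag{15}$$
Directly from (4),
$$y_c(r)=y_c(r+1)+p\,x_{c-1}(r+1),\qquad y_c(1)+p\,x_{c-1}(1)=p\,x_{c-1}.\tag{16}$$

Let $w(r)=\sum_{j=1}^{c-1}x_j(r)+y_c(r)$. By (14) and (16),
$$w(r)-w(r+1)=pq_{r+1}+p(S_c-1)q_r.$$
Since $w(r)\to0$, we get $w(r)=pS_c\Pr\{B\ge r\}-pq_r$. Hence $1+\sum_rw(r)=Z_c$. So (5) is a probability distribution, and it satisfies (6).

It remains to check stationarity. Write $\pi_0$ and $\pi_j(r)$ for the state probabilities, and put $\pi_0(r)=\pi_0q_r$. After the arrival step, the probability of $j$ packets and remaining service time $r$ is
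$$\sigma_j(r)=\bar p\,\pi_j(r)+p\,\pi_{j-1}(r)\quad(1\le j<c),\qquad \sigma_c(r)=\pi_c(r)+p\,\pi_{c-1}(r).$$
With $\sigma_{c+1}=0$, the stationary equations are
$$\pi_0=\bar p\,\pi_0+\sigma_1(1),\qquad \pi_j(r)=\sigma_j(r+1)+q_r\,\sigma_{j+1}(1)\quad(1\le j\le c).$$
For the law (5), equations (15) and (16) give $\sigma_{j+1}(1)=px_j/Z_c$ for $0\le j<c$. The stationary equations then reduce to (14) and (16). The empty state is accessible from every state, so the stationary law is unique. ∎

## Appendix B: Proof of Theorem 2

**(a)** Both $Z_c$ and $S_c/Z_c=S_c/(\bar p+\rho S_c)$ are strictly increasing in $c$. In (6), the positive term is a fixed multiple of $S_c/Z_c$, and the subtracted terms are fixed multiples of $1/Z_c$. Hence
$$T_c(j,r)\le T_d(j,r)\qquad(j\le c\le d).$$
The coefficients $J_n(j,r)$ in (10) are nonnegative and do not depend on the size. This proves the first inequality in (11). At equal size, $Y^{\mathsf L}\le\max(W,\tau)\le Y^{\mathsf F}$, which proves the second.

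**(b)** In either system of size $c$, we have $\Pr\{\Delta=1\}=p\gamma/Z_c$. This is strictly decreasing in $c$. So a larger system is never stochastically below a smaller one. It remains to show that $\mathsf F_c$ is not below any $\mathsf L_d$, nor below $\mathsf F_d$ with $d>c$.

By (3) and (4), $R$ is geometric with parameter $\gamma$ given $N=j\ge1$. Since $p<\gamma$, we have $1<Q(1/\bar p)<\infty$ and $\Pr\{B+W>n\}=o(\bar p^{\,n})$.

Let $V\ge0$ be integer valued and independent of $\tau$, with $\mathbb E\bar p^{\,-V}<\infty$. Dominated convergence gives $\Pr\{\tau+V>n\}\sim\bar p^{\,n+1}\mathbb E\bar p^{\,-V}$. Using (7) and $\tau\le Y^{\mathsf L}\le\max(W,\tau)$, we obtain
$$\lim_{n\to\infty}\frac{\Pr\{\Delta>n\}}{\bar p^{\,n+1}Q(1/\bar p)}=\begin{cases}1&\text{in }\mathsf L_d,\\ 1+(1-S_c/Z_c)\big(Q(1/\bar p)-1\big)&\text{in }\mathsf F_c.\end{cases}\tag{17}$$
Here $1-S_c/Z_c=\Pr\{N=c\}$ is positive and strictly decreasing in $c$. For large $n$, the tail of $\mathsf F_c$ thus exceeds that of each $\mathsf L_d$ and of each $\mathsf F_d$ with $d>c$.

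**(c)** Let $\lambda$ be the arrival rate, $\rho=\lambda b$ and $\pi_j=\Pr\{N=j\}$. The proof of Lemma 2 applies unchanged with $\tau$ exponential of rate $\lambda$. Hence
$$\Pr\{Y^{\mathsf L}>t\}=e^{-\lambda t}+\sum_{j\ge1}\int\Pr\{D_{j-1}\le\tau\le t<D_j\mid R=r\}\,\Pr\{N\ge j,R\in dr\}.$$
It suffices to show that $\Pr\{N\ge j,R\in E\}$ is nondecreasing in $c\ge2$ for each Borel set $E\subset(0,\infty)$.

Poisson arrivals see time averages, and each level is crossed upward and downward at the same rate. So departures that leave $i<c$ packets occur at rate $\lambda\pi_i$. Services that start with $i$ packets present, $1\le i<c$, therefore occur at rate $\lambda(\pi_i+\pi_0\mathbf 1\{i=1\})$. Integrating over the elapsed service time $s$ gives, for $1\le j<c$,
$$\Pr\{N=j,R\in E\}=\lambda\sum_{i=1}^j\big(\pi_i+\pi_0\mathbf 1\{i=1\}\big)\int_0^\infty e^{-\lambda s}\frac{(\lambda s)^{j-i}}{(j-i)!}\Pr\{B-s\in E\}\,ds.$$

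For $E=(0,\infty)$, the coefficient of $\pi_j$ on the right is $1-\mathbb Ee^{-\lambda B}<1$. By induction, $x_j:=\pi_j/\pi_0$ does not depend on $c>j$. The same then holds for the measure $x_j(E):=\Pr\{N=j,R\in E\}/\pi_0$.

With $S_c=\sum_{j<c}x_j$, services start at total rate $\lambda\pi_0S_c$. Hence
$$\Pr\{N\ge1,R\in E\}=\lambda\pi_0S_c\int_E\Pr\{B>r\}\,dr,$$
and so $\pi_0=1/(1+\rho S_c)$. Therefore, for $1\le j\le c$,
$$\Pr\{N\ge j,R\in E\}=\frac{\lambda S_c\int_E\Pr\{B>r\}\,dr-\sum_{i=1}^{j-1}x_i(E)}{1+\rho S_c}.$$
This is nondecreasing in $c$, and (11) follows as in (a).

Now let service be exponential with rate $\mu>\lambda$. Then $\pi_j=\rho^j/\sum_{i=0}^c\rho^i$, so $\pi_0$ and $\pi_c$ are strictly decreasing in $c$. On $\{N\ge1\}$ we have $Y\ge\max(\tau,R)$ in both systems. It follows that $\Pr\{\Delta\le t\}\sim\pi_0\lambda\mu t^2/2$ as $t\to0$. This replaces the comparison of $\Pr\{\Delta=1\}$. The argument for (17) holds with $e^{-\lambda t}$, $\mu/(\mu-\lambda)$ and $\pi_c$ in place of $\bar p^{\,n+1}$, $Q(1/\bar p)$ and $1-S_c/Z_c$. So (b) holds as well. ∎

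## Appendix C: Proof of Theorem 3, Formula and Upper Bounds

**The mean.** Multiply (14), taken at index $j+1$, by $\bar p^{\,r}$ and sum over $r$. With (15), this gives
$$\sum_rx_j(r)\,\bar p^{\,r}=\bar p\,(x_j-g\,x_{j+1}).\tag{18}$$
For an integer $v\ge0$, we have $\mathbb E\max(v,\tau)=v+\nu\bar p^{\,v}$. So (7) and (18) give
$$\mathbb EY=\mathbb ER+b\,\mathbb E(N-1)^++\frac\nu{Z_c}\Big[1+\bar p\sum_{j=1}^{c-1}(x_j-gx_{j+1})g^{j-1}+y_cg^{c-1}\Big].$$
By (6), $\mathbb ER=\rho(\kappa S_c-1)/Z_c$. The sum telescopes, and $1+\bar px_1=\bar p/g$. This proves (a).

**The increment.** Fix $c$. From now on, $N$, $R$, $Y$ and $\pi_0=1/Z_c$ refer to $\mathsf F_c$. Put
$$a=g^{c-1},\qquad u=p+\bar pg\,\frac{x_{c+1}}{x_c},\qquad v=\frac{y_{c+1}}{x_c}.$$
Let $\hat R$ have law $x_c(\cdot)/x_c$. By (18) and (4),
$$u=1-\mathbb E\bar p^{\,\hat R},\qquad v=p\,\mathbb E(\hat R-1).\tag{19}$$
Thus $p\le u\le1$. Bernoulli's inequality also gives $u\le p+\bar pv$.

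Since $Z_c=S_c+y_c$, we have $Z_{c+1}-Z_c=x_c+y_{c+1}-y_c=\rho x_c$. Substituting this in (12) gives
$$\frac{M_{c+1}-M_c}{x_c}=\rho\kappa+b\big[(c-1)\rho+v\big]+\nu a\big[\rho-u-(1-g)v\big].$$
Hence $\overline\Delta_{c+1}-\overline\Delta_c=b\,x_c\,\delta_c/Z_{c+1}$, where
$$\delta_c=p\kappa+(c-1)\rho+\bar pa-p\,\mathbb EY+\Lambda,\qquad \Lambda=v-\frac{\bar pa}\rho\big[u+(1-g)v\big].\tag{20}$$

Let $f(k)=kb+\nu g^k$. Since $1-g\le\mathbb EA=\rho$, each increment of $f$ is at least $b-\nu\rho=\rho$. From $Y\le R+\max(W-R,\tau)$ we get $\mathbb EY\le\mathbb ER+\mathbb Ef((N-1)^+)$. Also $\mathbb ER=\kappa-\pi_0(\bar p\kappa+\rho)$. Therefore
$$\delta_c\ge p\Gamma+\Lambda,\qquad \Gamma=\pi_0(\bar p\kappa+\rho)+\mathbb E\big[f(c-1)-f((N-1)^+)\big].\tag{21}$$
The quantity inside this expectation is nonnegative. We will also use
$$\bar p\,\pi_0=1-\rho\Pr\{N<c\}\ge1-\rho.\tag{22}$$

The coefficient of $v$ in $\Lambda$ is nonnegative, so $\Lambda\ge-a/\rho$. We may also replace $v$ by its lower bound $(u-p)/\bar p$. The result is affine in $u\in[p,1]$, and its values at the endpoints give
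$$\Lambda\ge\min\{-p/\rho,\ 1-\eta/\rho\},\qquad \eta=\bar pa(2-g).\tag{23}$$

**Proof of (b).** Let $(c-1)\rho^2\ge1$. Then $c\ge2$, so $\eta\le g(2-g)\le1$. Using $\kappa\ge1$, the bound on the increments of $f$, and (22),
$$\Gamma\ge\pi_0(\bar p+\rho)+\rho\Pr\{N<c\}+\rho(c-2)\pi_0=1+\rho(c-1)\pi_0\ge1+\frac{\pi_0}\rho>\frac1\rho.$$
By (21) and (23), it remains to prove $p\Gamma>\eta/\rho-1$. This is immediate if $\rho\ge1$.

Let $\rho<1$. Since $g\le\bar p$, we have $1+x_1=1/g-p/\bar p\ge\bar p/g$. By (22),
$$\Pr\{N\le1\}\ge(1-\rho)/g\ge(1-\rho)(2-g).$$
Keeping only the event $\{N\le1\}$ in (21), we obtain
$$p\Gamma>(1-\rho)(2-g)\Big(\frac1\rho-1+\bar pa\Big)\ge(1-\rho)\Big(\frac1\rho-1+\eta\Big).$$
The right side equals $\eta/\rho-1+(1-\eta)(1/\rho-1+\rho)$, which is at least $\eta/\rho-1$. Hence $\delta_c>0$.

**Upper bound in (c).** Put
$$\xi_0=\frac1{2\sqrt e},\qquad \xi=(c-1)\rho^2,\qquad \ell=\rho\Big(p\kappa+\frac12\Big).$$
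Suppose that $\rho\le1/2$ and $\xi\ge\xi_0+4\rho$. We have $\mathbb EA^2\le\rho(1+2p\kappa)=2\ell$. The Cauchy–Schwarz inequality then gives $1-g\ge\rho^2/(2\ell)$, so $a\le e^{-\xi_0/(2\ell)}$.

On $t>0$, the function $2te^{-t}/(1+2t)$ has maximum $\xi_0$, attained at $t=1/2$. Taking $t=\xi_0/(2\ell)$ shows that $e^{-\xi_0/(2\ell)}\le\ell+\xi_0$. Since also $a\le1$,
$$a\le(1-\rho)(\ell+\xi_0)+\rho.$$
Keep only the event $\{N=0\}$ in the expectation in (21). By (22), $p\Gamma\ge(1-\rho)\big(p\kappa+(c-1)\rho-1\big)$. Together with $\Lambda\ge-a/\rho$, this gives
$$\rho\,\delta_c\ge(1-\rho)\Big(\ell+\xi-\frac{3\rho}2\Big)-a\ge\frac52\rho(1-\rho)-\rho>0.$$
Every minimizer is therefore at most $\lceil1+\xi_0\rho^{-2}+4/\rho\rceil$, which proves the upper bound. ∎

## Appendix D: Proof of Theorem 3, Lower Bound

We keep the notation of Appendix C. Fix $\varepsilon\in(0,1/4)$ and let $\rho\to0$. All error terms are uniform over the sizes with $\xi\le\xi_0$, and their constants may depend on $\varepsilon$. Put
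$$p=\rho^3,\qquad \omega=\frac{2\xi_0}\rho,\qquad K=\Big\lceil\frac\omega p\Big\rceil,\qquad \gamma=\frac p{\varepsilon\omega},\qquad \bar\gamma=1-\gamma.$$
The service time is a mixture of three parts:

- it equals $K$ with probability $\alpha_1$;
- it is geometric with parameter $\gamma$ with probability $\alpha_2=\rho^6$;
- it equals $1$ otherwise.

Choose $\alpha_1$ so that $pb=\rho$. Then $\alpha_1\sim\rho/\omega$, $\rho p\kappa\to\xi_0$, and
$$1-g\le p+\alpha_1+\alpha_2\sim\frac{\rho^2}{2\xi_0}.$$
So $a\ge e^{-\xi/(2\xi_0)}-o(1)$. Since $\mathbb EY\ge\nu$, equation (20) yields
$$\rho\,\delta_c\le\xi_0+\xi+\rho v-u\,e^{-\xi/(2\xi_0)}+o(1).\tag{24}$$

Let $X\sim\mathrm{Bin}(K,p)$ and $X'\sim\mathrm{Bin}(K-1,p)$. Put $h=p/(1-\bar\gamma\bar p)$ and $\vartheta=\bar\gamma h$, so that $\vartheta^{-1}=1+1/(\varepsilon\omega\bar\gamma)$. By memorylessness of the geometric part, for $k\ge1$,
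$$\Pr\{A>k\}=\alpha_1\Pr\{X>k\}+\alpha_2h\vartheta^k,\qquad \Pr\{A'\ge k\}=\alpha_1\Pr\{X'\ge k\}+\alpha_2\vartheta^k.\tag{25}$$

**Step 1: $u\ge1-o(1)$.** For $i\le\omega+2\omega^{2/3}$,
$$\frac{\Pr\{X=i+1\}}{\Pr\{X=i\}}=\frac{(K-i)p}{(i+1)\bar p}\ge1-O(\omega^{-1/3}).$$
Summing $\lfloor\omega^{1/3}\rfloor$ consecutive terms shows that $\Pr\{X=k\}=O(\omega^{-1/3})\Pr\{X\ge k\}$ for $k\le\omega+\omega^{2/3}$. For larger $k$, the Chernoff bound with $s=\omega^{-1/3}$ gives
$$\vartheta^{-k}\Pr\{X\ge k\}\le\exp\Big\{pK(e^s-1)-k\Big(s-\frac1{\varepsilon\omega\bar\gamma}\Big)\Big\}\le e^{-\omega^{1/3}/2+O(1)}=o(\alpha_2).$$
The same estimates hold for $X'$.

In the first range, both terms of each sequence in (25) have successive ratios $1-o(1)$. In the second range, the geometric term dominates. So both sequences have successive ratios $1-o(1)$, uniformly in $k\ge1$. Comparing (2) at $j=c+1$ and $j=c$ term by term gives $x_{c+1}\ge(1-o(1))x_c$. Since $g\to1$, the claim follows.

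**Step 2: bounds on $v$.** With the $x_i$ held fixed, (3) is linear in $q$. So $x_j(\cdot)$ splits according to the three parts of the service law.

The unit part is concentrated on $r=1$ and has mass at most $px_j$. The part from $B=K$ is supported on $r\le K$ and has mass
$$x_j^K=\alpha_1\Big[\sum_{i=1}^jx_i\Pr\{X>j-i\}+\Pr\{X'\ge j\}\Big].$$
The geometric part is proportional to $\bar\gamma^{\,r}$ and has mass
$$x_j^G=\alpha_2\Big[\sum_{i=1}^jx_i\,h\vartheta^{j-i}+\vartheta^j\Big].$$
By (19),
$$v\le\omega\qquad\text{and}\qquad v\le\omega\big(\varepsilon+x_c^K/x_c\big).\tag{26}$$

Define
$$\chi=\alpha_1\mathbb E\big[X\vartheta^{-2X}\big]=\alpha_1Kp\,\vartheta^{-2}\big(\bar p+p\vartheta^{-2}\big)^{K-1}=O(\rho).$$
Then $\alpha_1\sum_{k\ge0}\vartheta^{-2k}\Pr\{X>k\}\le\chi$, and $\alpha_1\Pr\{X'\ge j\}\le\chi\vartheta^{2j}$ for $j\ge1$. Take $\rho$ small enough that $8\chi\le1$ and $p\le1/2$. We claim that
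$$x_j^K\le8\chi x_j^G+\vartheta^{2j}\qquad(j\ge1).\tag{27}$$

Suppose that $j$ is the first index at which (27) fails. Let $\zeta>1$ be the ratio of its left side to its right side. For $1\le i\le j$ we have $x_i^G\le\vartheta^{-(j-i)}x_j^G$, and therefore
$$x_i\le2(x_i^K+x_i^G)\le\zeta\big(4x_i^G+2\vartheta^{2i}\big)\le\zeta\,\vartheta^{-2(j-i)}\big(4x_j^G+2\vartheta^{2j}\big).$$
Substituting this in the formula for $x_j^K$ gives
$$x_j^K\le\zeta\chi\big(4x_j^G+3\vartheta^{2j}\big)<\zeta\big(8\chi x_j^G+\vartheta^{2j}\big).$$
This contradicts the definition of $\zeta$, so (27) holds.

Since $x_c\ge x_c^G\ge\alpha_2\vartheta^c$, we obtain $x_c^K/x_c\le8\chi+\vartheta^c/\alpha_2$. If $\xi\ge1/50$, then $\vartheta^c$ is exponentially small in $1/\rho$. In that range, (26) gives $\rho v\le2\xi_0\varepsilon+o(1)$.

**Step 3: the sign of the increment.** For $\xi\le1/50$, use $\rho v\le2\xi_0$ in (24):
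$$\rho\,\delta_c\le3\xi_0+\frac1{50}-e^{-1/(100\xi_0)}+o(1)\le-0.03+o(1).$$
For $1/50\le\xi\le\xi_0-\varepsilon$, use Step 2 and $e^{-1/2}=2\xi_0$:
$$\rho\,\delta_c\le2\xi_0-\varepsilon+2\xi_0\varepsilon-e^{-1/2}+o(1)=-\varepsilon\big(1-e^{-1/2}\big)+o(1).$$

For small $\rho$, it follows that $\overline\Delta_{c+1}<\overline\Delta_c$ whenever $(c-1)\rho^2\le\xi_0-\varepsilon$. Every minimizer for this input thus exceeds $(\xi_0-\varepsilon)\rho^{-2}$. Since $\varepsilon$ is arbitrary, $\liminf_{\rho\to0}\rho^2C(\rho)\ge\xi_0$. Together with Appendix C, this proves Theorem 3. ∎
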